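\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}

\title[Correlation length and gap threshold in random PEPS]{Random PEPS: sharp correlation length at large bond dimension and nearest-neighbour gap threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Repeating one Gaussian tensor, of physical dimension $d$ and bond dimension $D$, on the $\nu$-dimensional cubic lattice gives a random translation-invariant MPS ($\nu=1$) or PEPS ($\nu\geq2$). Lancien and P\'erez-Garc\'ia bounded the spectral gaps of its parent Hamiltonian and of its transfer operator. We prove sharp versions of both results. First, on all tori of side at least $4$, the nearest-neighbour parent Hamiltonian has with high probability a unique ground state and a gap close to $1$ once $d/D^{2\nu-1}$ is large, and it vanishes when $d\leq D^{2\nu-1}$. The threshold is thus a factor $D$ below injectivity. Second, for $\nu\geq2$, $d\geq2$ and $D\to\infty$, the ratio of the two largest eigenvalue moduli of the transfer operator at circumference $N$ is $(1+o(1))\max(d^{-1/2}D^{1-\nu},d^{-N^{\nu-1}/2})$ in probability, uniformly in $d$ and $N$. In particular, on wide square-lattice cylinders the inverse correlation length of the transfer operator is $\log(D\sqrt d)+o(1)$.
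\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations}
A translation-invariant matrix product state (MPS) or projected entangled pair state (PEPS) is specified by a single tensor. One can therefore learn what a typical such state looks like by drawing this tensor at random. Lancien and P\'erez-Garc\'ia \cite{LPG} did so for Gaussian tensors. They bounded the correlation length through two spectral gaps, that of the parent Hamiltonian and that of the transfer operator.

Their first bound needs the physical dimension to be a large power of the bond dimension. For PEPS, their second bound needs both dimensions to grow with the system size, and they single out the removal of this condition as the main open question. Our aim is to find the true behaviour in both problems: the physical dimension at which the Hamiltonian becomes gapped, and the asymptotic value of the correlation length.

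\subsection{The model}
Fix $\nu\geq1$. Constants, including those in $O(\cdot)$, depend only on $\nu$ unless stated otherwise. Let $A\in\C^d\otimes(\C^D)^{\otimes2\nu}$ have independent complex Gaussian entries of mean $0$ and variance $1/(dD^\nu)$. It has one bond leg in each of the $2\nu$ lattice directions. Placing this same tensor on every site of $\Z_N^\nu$ and contracting the bonds gives a vector $\chi^N$. For $\nu=1,2$ this is the model of \cite{LPG}.

Contracting two copies of $A$ along an edge $e$ gives a map from the remaining bond legs to $\C^d\otimes\C^d$. Let $\Pi_e$ be the projector onto its range. The nearest-neighbour parent Hamiltonian is
\[ H_N:=\sum_e(\Id-\Pi_e), \]
and $\Delta(H_N)$ denotes its smallest non-zero eigenvalue.

The double tensor is $\Theta:=\sum_{x=1}^dA^x\otimes\bar A^x\in(\C^D\otimes\C^D)^{\otimes2\nu}$. We call the first lattice axis horizontal and the others transverse. Put $\Sigma:=\Z_N^{\nu-1}$ and $n:=N^{\nu-1}$. The graph $\Sigma$ has loops if $N=1$ and double edges if $N=2$. Contracting the transverse legs of $n$ copies of $\Theta$ along $\Sigma$ gives the transfer operator $T_N$ on $(\C^D\otimes\C^D)^{\otimes n}$. Order its eigenvalues by decreasing modulus, with algebraic multiplicity, and set
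\[ r_N:=|\lambda_2(T_N)|/|\lambda_1(T_N)|,\qquad \xi_N:=1/\log(1/r_N). \]
The number $\xi_N$ is the correlation length of the transfer operator.

\subsection{Main results and relation to earlier work}

\begin{theorem}\label{th:H}
Let $\nu\geq1$ and $b:=D^{2\nu-1}$. There is a constant $C$ such that, if $t\geq1$ and $d\geq Ct^4b$, then the following holds with probability at least $1-e^{-tb}$. For every $N\geq4$, the vector $\chi^N$ is non-zero and spans $\ker H_N$, and
\[ \Delta(H_N)\geq1-t^2\sqrt{Cb/d}. \]
If $d\leq b$, then almost surely $H_N=0$ for every $N\geq4$.
\end{theorem}

The threshold is therefore of order $D$ for MPS and $D^3$ for square-lattice PEPS. For the same Hamiltonian, \cite[Theorem 1.1]{LPG} requires $d\geq D^{10+\epsilon}$ and $d\geq D^{26+\epsilon}$. Taking $t=D$ recovers the failure probabilities given there.

The exponents $2$ and $4$ are suggested as a target in \cite{LPG}. They can be reached by perturbing around isometric tensors: such PEPS are gapped \cite{SPC,BSCT}, and Gaussian tensors are nearly isometric when $d\gg D^{2\nu}$ \cite[Theorem 4]{MZMAG}. That method needs a single tensor to be injective, so it stops at $d=D^{2\nu}$. Schuch, Moln\'ar and P\'erez-Garc\'ia \cite{SMP} observed that generic MPS can be unique ground states of two-site Hamiltonians well below injectivity. For $\nu=1$, the main point of Theorem \ref{th:H} is thus the size of the gap.

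For the second result, put
\[ \rho:=d^{-1/2}D^{1-\nu},\qquad\rho_N:=\max\big(\rho,\,d^{-n/2}\big). \]
Call $N$ \emph{wide} if $n\geq1+3(\nu-1)\log_dD$, and \emph{thin} otherwise. For wide $N$ we have $\rho_N=\rho$.

\begin{theorem}\label{th:T}
Let $\nu\geq2$ and $\alpha:=1/(300\nu)$. There are $D_0$ and a function $\epsilon(D)\to0$, depending only on $\nu$, such that the following holds for all $d\geq2$ and $D\geq D_0$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-D^\alpha}$, for all $N\geq1$, the eigenvalue $\lambda_1(T_N)$ is positive and simple, $|\log\lambda_1(T_N)|\leq3n\rho_N$, and
\[ r_N\leq(1+D^{-\alpha})\rho_N. \]
\item[(ii)] For each $N\geq1$, with probability at least $1-\epsilon(D)$,
\[ r_N\geq(1-1/\log D)\rho_N. \]
One event of this probability works for all wide $N$ simultaneously.
\end{enumerate}
\end{theorem}

On the square lattice this gives, with probability tending to $1$,
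\[ \frac1{\xi_N}=\min\Big(\log\big(D\sqrt d\big),\ \frac N2\log d\Big)+O\Big(\frac1{\log D}\Big). \]
Since both bounds hold simultaneously for all wide $N$, they persist as $N\to\infty$ at fixed $d$ and $D$. By comparison, \cite[Theorem 1.2]{LPG} gives $|\lambda_1|-|\lambda_2|\geq1-O(ND/\sqrt d)$ when $d$ and $D$ are suitable powers of $N$. In that regime, part (i) reduces the error to $O(N/(D\sqrt d))$, with a different stretched-exponential failure probability.

Two works on PEPS with an \emph{independent} tensor at each site are closely related. Gonz\'alez-Garc\'ia et al.\ \cite{GG} argued by a replica heuristic that correlations are carried by a single line, with a length that decreases logarithmically in $d$ and $D$. Cheng \cite{Che} proved exponential mixing at fixed $d,D\geq2$, except for $(d,D)=(2,2)$. His Lemma II.1 computes the second moments which suggest the scaling in Proposition \ref{prop:all} below. These arguments use the independence of the sites. We know of no earlier proof of a matching lower bound in either model.

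We expand $T_N$ in the loop and cluster series of \cite{EPMGC,MZ}. Decay of loops was shown to imply decay of correlations in \cite{MSTA}, and was verified for strongly injective tensors in \cite{MZMAG} by cutting loops with the Cauchy--Schwarz inequality. Here we need loop bounds with the exact exponential rate. We obtain them from a Wick count for repeated tensors, in the spirit of \cite{Has}, and the shifted-grid trick of \cite{HM}. The lower bound must also exclude cancellations, as the weights have no fixed sign and $T_N$ is not normal. For this we combine an Ornstein--Zernike renewal equation (see \cite{CIV}) with a determinant whose logarithm has an asymptotically Gaussian coefficient. Such determinants are used for matrices with independent entries in \cite{BCG}.

\subsection{Some standard tools}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean norm of a tensor, and $\#\sigma$ for the number of cycles of a permutation. We use Wick's formula and the following three results.

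\begin{lemma}[{see \cite[Chapter 6]{AS}}]\label{lem:gauss}
Let $k\leq m$ and $x\geq0$. With probability at least $1-2e^{-x^2}$, all singular values of an $m\times k$ standard complex Gaussian matrix are within $O(\sqrt k+x)$ of $\sqrt m$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 6.3]{FNW}}]\label{lem:FNW}
Let $\Pi,\Pi'$ be projectors, and let $\Pi\wedge\Pi'$ project onto the intersection of their ranges. Then $h=\Id-\Pi$ and $h'=\Id-\Pi'$ satisfy $hh'+h'h\geq-\|\Pi\Pi'-\Pi\wedge\Pi'\|(h+h')$.
\end{lemma}

Consider finitely many \emph{polymers} $F$, each with a set of $s(F)\geq1$ vertices and a weight $w(F)\in\C$. Let $\Xi$ be the sum of $\prod w(F)$ over all sets of pairwise vertex-disjoint polymers. A \emph{cluster} $\cC$ is a multiset of polymers whose intersection graph is connected. Put $w^\cC:=\prod_{F\in\cC}w(F)$. Let $\Phi(\cC)$ be the sum of $(-1)^{\text{number of edges}}$ over the connected spanning subgraphs of the intersection graph, divided by the factorials of the multiplicities.

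\begin{theorem}[{\cite{KP}; see \cite[Chapter 5]{FV}}]\label{th:KP}
Suppose that $|w|\leq\zeta$ and that $\sum_{F\ni v}\zeta(F)e^{\eta s(F)}\leq\eta$ for every vertex $v$. Then $\Xi=\exp\sum_\cC\Phi(\cC)w^\cC$, and $\sum_{\cC\ni v}|\Phi(\cC)|\zeta^\cC\leq\eta$ for every $v$.
\end{theorem}

\section{Typical gap of the nearest-neighbour parent Hamiltonian}

In this section we prove Theorem \ref{th:H}. Put $\varepsilon:=t^2\sqrt{b/d}$. For the first assertion we may assume that $\varepsilon$ is below a small constant. Operators are implicitly tensored with identities.

\subsection{Approximating products of local projectors}
Let $G:=\sqrt{dD^\nu}A$. At a site $v$, let $S_v$ be $G/\sqrt d$, viewed as a map from all the bond legs to the physical leg. Then $W_v:=S_v^*S_v$ has mean $\Id$. If $u$ is a neighbour of $v$, let $J_u$ be $G/\sqrt{dD}$ at $u$, viewed as a map from the $2\nu-1$ bond legs not pointing to $v$ into $\C^d\otimes\C^D$. The last factor is identified with the leg of $v$ pointing to $u$.

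Below injectivity, $W_v$ is far from $\Id$. It nevertheless acts like $\Id$ between two maps $J$.

\begin{proposition}\label{prop:Y}
Let $1,3$ be neighbours of a site $2$, possibly equal, and put $Y:=J_1^*(W_2-\Id)J_3$. With probability at least $1-e^{-tb}$, for all choices of directions,
\[ \|J_1^*J_1-\Id\|=O(\varepsilon)\quad\text{and}\quad\|Y\|=O(\varepsilon). \]
\end{proposition}

If the sites $1$ and $3$ differ, the physical leg of $1$ is an input of $Y$ and that of $3$ is an output. If they coincide, these two legs are contracted.

\begin{proof}
The first bound is Lemma \ref{lem:gauss}. For the second, let $p:=\lceil tb\rceil$. The quantity $\Tr(YY^*)^p$ is $(d^2D)^{-2p}$ times a contraction of $4p$ copies of $G$ and $4p$ copies of $\bar G$. Their legs are joined by three kinds of wires.
\begin{itemize}
\item The physical wires define a bijection $\pi$ from the $G$'s to the $\bar G$'s.
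\item In each tensor, $2\nu-1$ bond legs are all inputs or all outputs of its factor $Y$ or $Y^*$. They are joined, direction by direction, to the mirror tensor in an adjacent factor. These \emph{external} wires define a second bijection $\gamma$.
\item The remaining bond legs are joined by \emph{internal} wires. There are $2p$ of type $G$--$G$ and $2p$ of type $\bar G$--$\bar G$.
\end{itemize}
Following $\pi$ and $\gamma$ alternately visits all the tensors that belong to a given site. Hence $\#(\pi^{-1}\gamma)\leq3$.

Wick's formula sums over bijections $\sigma$ from the $G$'s to the $\bar G$'s. Each physical index loop gives a factor $d$, and each bond index loop a factor $D$. Subtracting $\Id$ from $W_2$ removes the $\sigma$ that agree with $\pi$ on any of the $2p$ copies of $G$ at site $2$. So $\pi^{-1}\sigma$ has at most $2p$ fixed points, and the number of physical loops is $\#(\pi^{-1}\sigma)\leq3p$.

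A bond loop contains equally many $G$--$G$ and $\bar G$--$\bar G$ wires. So at most $2p$ bond loops contain an internal wire. Every other bond loop keeps a fixed direction and follows a cycle of $\gamma^{-1}\sigma$. A given cycle carries at most $2\nu-1$ of them, because a tensor has only that many external legs. As $d\geq b$, we obtain
\[ \E\Tr(YY^*)^p\leq\sum_{\sigma:\ \#(\pi^{-1}\sigma)\leq3p}d^{\#(\pi^{-1}\sigma)-4p}\,b^{\#(\gamma^{-1}\sigma)}\leq\Big(\frac bd\Big)^pb^{-4p}\sum_{\sigma}b^{\#(\pi^{-1}\sigma)+\#(\gamma^{-1}\sigma)}. \]
By Wick's formula again, the last sum equals $\E\prod_i\Tr(ZZ^*)^{k_i}$. Here $Z$ is a $b\times b$ standard Gaussian matrix and the $k_i$ are the cycle lengths of $\pi^{-1}\gamma$. By Lemma \ref{lem:gauss} and $p\geq b$, this is at most $b^3\E\|Z\|^{8p}\leq O(p)^{4p}$. Thus $\E\|Y\|^{2p}\leq O(\varepsilon)^{2p}$. Markov's inequality and a union bound over the directions finish the proof.
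\end{proof}

We work on this event. For a tree $X$ in the torus, let $B_X$ be the contraction of the tensors $G$ along the edges of $X$ only, multiplied by $d^{-|X|/2}D^{-(|X|-1)/2}$. It maps the remaining bond legs to the physical legs. Let $\Pi_X$ project onto its range.

\begin{corollary}\label{cor:tree}
Let $X$ be a tree with $2$ to $6$ vertices. Then $B_X$ is injective. If $|X|\leq5$ and $X'$ is obtained by attaching a new vertex $3$ to a vertex $2\in X$, then
\[ \|\Pi_X\Pi_{23}-\Pi_{X'}\|=O(\varepsilon)\quad\text{and}\quad\Pi_X\wedge\Pi_{23}=\Pi_{X'}. \]
\end{corollary}

\begin{proof}
For an edge $12$ we have $B_{12}=S_2J_1$. So $B_{12}^*B_{12}=J_1^*W_2J_1=\Id+O(\varepsilon)$. If $X$ contains this edge, then $B_X=B_{12}\mathbf J$, where $\mathbf J$ is the product of the maps $J$ at the other vertices, directed towards the edge. Hence $B_X^*B_X=\Id+O(\varepsilon)$ and $B_XB_X^*=\Pi_X+O(\varepsilon)$.

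Now choose a neighbour $1$ of $2$ in $X$. Then $B_{12}^*B_{23}=J_1^*W_2J_3=J_1^*J_3+O(\varepsilon)$. The map $J_3$ commutes with $J_1^*$ and $\mathbf J^*$, since it involves different legs. Therefore
\[ B_XB_X^*B_{23}B_{23}^*=(B_XJ_3)(B_{23}J_1\mathbf J)^*+O(\varepsilon)=B_{X'}B_{X'}^*+O(\varepsilon). \]
This gives the norm bound. The range of $\Pi_{X'}$ lies in those of $\Pi_X$ and $\Pi_{23}$. It is their whole intersection because the norm is less than $1$.
\end{proof}

\subsection{Conclusions}

\begin{proof}[Proof of Theorem \ref{th:H}]
\emph{Gap.} Put $h_e:=\Id-\Pi_e$. Disjoint edges satisfy $h_eh_{e'}\geq0$. Adjacent edges satisfy $h_eh_{e'}+h_{e'}h_e\geq-O(\varepsilon)(h_e+h_{e'})$, by Corollary \ref{cor:tree} and Lemma \ref{lem:FNW}. Each edge is adjacent to $4\nu-2$ others. So $H_N^2\geq(1-O(\varepsilon))H_N$, which bounds the gap as in \cite{FNW,LPG}.

\emph{Uniqueness.} As $N\geq4$, every horizontal line splits into at least two paths of $2$ or $3$ vertices. Call these paths blocks. Every edge that is not in a block joins two distinct blocks.

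Let $\varphi\in\ker H_N$. By Corollary \ref{cor:tree} and induction, $\Pi_X\varphi=\varphi$ for every tree with $2$ to $6$ vertices. In particular $\varphi=(\bigotimes_{\text{blocks}}B_X)\varphi'$ for a unique vector $\varphi'$ on the legs between blocks. Let an edge $e$ join blocks $X$ and $X'$. The map of the tree $X\cup e\cup X'$ is $B_X\otimes B_{X'}$ with a maximally entangled vector inserted on $e$. Applying left inverses of all the block maps shows that $\varphi'$ has this vector as a tensor factor on $e$. This holds for each $e$, so $\varphi$ is a multiple of $\chi^N$. Conversely, $\chi^N\in\ker H_N$ by construction, and $\chi^N\neq0$ because the block maps are injective.

\emph{The case $d\leq b$.} Surjectivity of the two-site map is the non-vanishing of some minor. So it holds almost surely once it holds for one tensor. It is preserved when physical indices are deleted, so we may take $d=b$.

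Let $M_0:=|0\rangle\langle0|$ and $M_j:=|j\rangle\langle0|+|0\rangle\langle j|$ for $1\leq j<D$. The $D^2$ pairwise products are $|0\rangle\langle0|$, $|0\rangle\langle j|$, $|i\rangle\langle0|$ and $|i\rangle\langle j|+\delta_{ij}|0\rangle\langle0|$ with $i,j\geq1$. They are linearly independent (compare \cite{KS}). Take $A^{(j,y)}_{l,r,y'}:=(M_j)_{lr}\delta_{yy'}$, where $l,r$ are the legs parallel to the edge and $y'$ collects the others. Its two-site map is bijective. Hence $\Pi_e=\Id$ almost surely.
\end{proof}

\section{Typical second eigenvalue of the transfer operator}

From now on $\nu\geq2$, $d\geq2$, and $D$ is larger than a constant. We put
\[ K:=D^{1/20},\qquad\eta:=D^{-1/(200\nu)}. \]

\subsection{Diagrams and strategy}
Let $\psi:=D^{-1/2}\sum_i|ii\rangle$, $P:=|\psi\rangle\langle\psi|$ and $Q:=\Id-P$. Then $\E\Theta=\psi^{\otimes2\nu}$. Put $\Theta^\circ:=\Theta-\psi^{\otimes2\nu}$ and $\kappa:=\langle\psi^{\otimes2\nu}|\Theta\rangle$.

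A \emph{diagram} $\Gamma$ has $s$ vertices, each with one leg in each direction. Some pairs of legs of opposite directions are joined into edges. Of the other legs, $c$ are \emph{capped} and $o$ are \emph{open}. We associate two tensors on the open legs with $\Gamma$.
\begin{itemize}
\item To form $w^\circ(\Gamma)$, put $\Theta^\circ$ on the vertices, contract the edges, and contract each capped leg with $\psi$.
\item To form $w(\Gamma)$, do the same with $\Theta^\circ/\kappa$, inserting $Q$ on every edge and every open leg.
\end{itemize}
Since $Q\psi=0$, it makes no difference in $w(\Gamma)$ whether we use $\Theta$ or $\Theta^\circ$ at a vertex that has an uncapped leg.

We will show that, up to small losses, a vertex costs $d^{-1/2}$ and a cap costs $D^{-1/2}$. The cheapest way to travel along the cylinder is then a single line, at cost $\rho$ per step, or the whole cross-section, at cost $d^{-n/2}$. This yields the upper bound. For the lower bound we show that these two contributions do not cancel.

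\subsection{Upper bounding the weights of all diagrams}
Consider $q$ connected diagrams, with $k$ vertices and $c$ caps in total, in one of two situations. Either they have no open legs, and we set $\mathcal Z:=\prod_iw^\circ(\Gamma_i)$ and $j:=0$. Or they are $q=2p$ copies of one diagram $\Gamma$ with $o$ open legs, and we set $\mathcal Z:=\|w^\circ(\Gamma)\|_2^{2p}$ and $j:=po$.

In both cases each vertex $v$ carries one tensor $A_v$ and one tensor $\bar A_v$, whose bond legs are joined by wires. An edge $vv'$ gives wires $A_v$--$A_{v'}$ and $\bar A_v$--$\bar A_{v'}$. A cap gives a wire $A_v$--$\bar A_v$ and a factor $D^{-1/2}$. The open legs give $2j$ further wires.

A Wick pairing is a permutation $\sigma$ of the vertices. It joins the bond legs of $A_v$ to those of $\bar A_{\sigma(v)}$, by $2\nu k$ \emph{strands} in all. Centring removes the permutations with a fixed point. If wires and strands form $L(\sigma)$ loops, then
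\begin{equation}\label{eq:wick}
\E\mathcal Z=d^{-k/2}D^{-c/2}\sum_{\sigma\text{ without fixed point}}d^{\#\sigma-k/2}D^{L(\sigma)-\nu k}.
\end{equation}
Let $g(\sigma)$ be the number of strands that lie in loops with at least three strands.

\begin{lemma}\label{lem:wick}
In \eqref{eq:wick} we have $\#\sigma\leq k/2$ and $L(\sigma)\leq\nu k+j-g(\sigma)/6$. Moreover $\sum_\sigma x^{g(\sigma)}\leq k^q(1+kx)^k$ for $0<x\leq1$.
\end{lemma}

\begin{proof}
The first bound holds because $\sigma$ has no fixed point. A loop with one strand has one wire, of type $A$--$\bar A$. This wire is not a cap, since that would force a fixed point. So there are $L_1\leq2j$ such loops, and
\[ L\leq L_1+\tfrac12(2\nu k-L_1-g)+\tfrac13g\leq\nu k+j-g/6. \]

Fix a rooted spanning tree in each diagram. Let $v'$ be a child of $v$, in direction $u$. Call this tree edge bad if the strand leaving $A_v$ in direction $u$ lies in a loop with at least three strands. There are at most $g(\sigma)$ bad edges. If the edge is not bad, the loop has exactly two strands, and this forces $\sigma(v')$ to be the neighbour of $\sigma(v)$ in direction $u$. So $\sigma$ is determined by the images of the $q$ roots, the set of bad edges, and the images of the children along bad edges. The last bound follows.
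\end{proof}

Let $s_0:=\lfloor D^{1/100}\rfloor$. Let $\mathcal G$ be the event that every connected diagram with $s\leq s_0$ satisfies
\begin{equation}\label{eq:small}
\|w^\circ(\Gamma)\|_2\leq Kd^{-s/2}D^{(o-c)/2}.
\end{equation}

\begin{proposition}\label{prop:all}
The event $\mathcal G$ has probability at least $1-e^{-D^\alpha}$. On $\mathcal G$ we have $|\kappa-1|\leq K\rho/D$. Moreover, every connected diagram whose vertices and edges form a subgraph of some torus $\Z_{N_1}\times\dots\times\Z_{N_\nu}$ satisfies
\[ \|w(\Gamma)\|_2\leq K\big(e^\eta d^{-1/2}\big)^sD^{(o-c)/2}. \]
\end{proposition}

\begin{proof}
Take $p:=s_0^2$ and $s\leq s_0$. Then $k=2ps\leq2D^{3/100}$, so $k^2\leq D^{1/6}$. By Lemma \ref{lem:wick} with $x=D^{-1/6}$,
\[ \E\|w^\circ(\Gamma)\|_2^{2p}\leq e\,\big(kd^{-s/2}D^{(o-c)/2}\big)^{2p}. \]
So \eqref{eq:small} fails with probability at most $e(k/K)^{2p}\leq e^{-2p}$. There are at most $s_0(s_0+2)^{2\nu s_0}\leq e^p$ diagrams to consider. This proves the probability bound. The diagram with one fully capped vertex gives the bound on $\kappa$.

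Now let $s$ be arbitrary, and put $\ell:=\lfloor s_0^{1/\nu}\rfloor\sim\eta^{-2}$. For each $N_i>\ell$, split $\Z_{N_i}$ into at most $2N_i/\ell$ arcs of length at most $\ell$, and rotate this partition uniformly at random. This divides the torus into boxes of at most $s_0$ sites. A given edge joins two distinct boxes with probability at most $2/\ell$. We may therefore fix a partition that cuts $u\leq2\nu s/\ell$ edges of $\Gamma$.

Turn each cut edge into two open legs, and expand $Q=\Id-P$ on the other edges. If $P$ is chosen on $i$ edges, it creates $2i$ caps, and the diagram falls into at most $1+u+i$ connected pieces. Each piece satisfies \eqref{eq:small}. Every cut edge joins two distinct pieces, and $\|Q\|\leq1$. So, by the Cauchy--Schwarz inequality, the norm of the contraction is at most the product of the norms of the pieces. Summing over the choices gives
\[ \|w(\Gamma)\|_2\leq Kd^{-s/2}D^{(o-c)/2}\cdot\kappa^{-s}(KD)^u(1+K/D)^{\nu s}. \]
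The last three factors have product $\exp(O(s\eta^2\log D))\leq e^{\eta s}$.
\end{proof}

\subsection{Summing over polymers}
We work on $\mathcal G$. Let $\Lambda$ be the torus $\Z_M\times\Sigma$, the strip $\{1,\dots,M\}\times\Sigma$, or the cylinder $\Z\times\Sigma$. The sets $\{i\}\times\Sigma$ are its \emph{columns}. The horizontal legs sticking out of a strip count as edges with one endpoint.

A polymer is a finite connected subgraph $F$ of $\Lambda$ with at least one edge. We view it as a diagram in which one-ended edges are open legs and unused legs are capped. Inserting $\Id=P+Q$ on every edge of the torus gives
\begin{equation}\label{eq:polymer}
\Tr T_N^M=\kappa^{nM}\,\Xi,
\end{equation}
with weights $w(F)$. Put
\[ \bar w(F):=K\big(e^{2\eta}d^{-1/2}\big)^sD^{-c/2},\qquad\text{so that}\quad\|w(F)\|_2\leq D^{o/2}\bar w(F). \]

A \emph{run} of $F$ is a connected component left after deleting its transverse edges. A run is \emph{closed} if it is a horizontal cycle. A \emph{missing edge} is a transverse edge of $\Lambda$ that is not in $F$ but has both endpoints in $F$. Suppose that $F$ has $h$ runs and $m$ missing edges, and meets $\tau$ columns. Define
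\[ \zeta(F):=D^{-(h+m)/10}e^{-4\nu\eta s}. \]

\begin{lemma}\label{lem:count}
For every vertex $v$ we have $\sum_{F\ni v}\zeta(F)e^{\eta s}\leq\eta$. Consequently
\begin{equation}\label{eq:KP}
\sum_{\cC\ni v}|\Phi(\cC)|\zeta^\cC\leq1.
\end{equation}
\end{lemma}

\begin{proof}
Explore $F$ from $v$ by querying, one at a time, the edges incident to the vertices discovered so far. Horizontal edges have priority. Before each query make a guess: a horizontal edge is guessed to be in $F$, and a transverse edge is guessed to be in $F$ exactly when both its endpoints have been discovered.

At most $2h$ horizontal guesses are wrong. At most $m$ transverse edges are wrongly guessed present. A transverse edge wrongly guessed absent leads to a new run, by the priority rule. So at most $3h+m$ of the at most $2\nu s$ guesses are wrong.

Now run the procedure with random answers, each guess being wrong independently with probability $\eta$. Different polymers correspond to disjoint events. Hence $\sum_{F\ni v}\eta^{3h+m}(1-\eta)^{2\nu s}\leq1$. Since $\eta^3\geq D^{-1/100}$ and $h\geq1$, the sum in the statement is at most $D^{-9/100}\leq\eta$. Theorem \ref{th:KP} gives \eqref{eq:KP}, by exhaustion in the case of the cylinder.
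\end{proof}

Put $\theta:=e^{(4\nu+3)\eta}d^{-1/2}$ and $\rho_*:=\max(\theta D^{1-\nu},\theta^n)$. As $d\geq2$ and $2^{1/6}>1/0.9$, we have $\theta/0.9\leq d^{-1/3}$. For wide $N$ this gives $(\theta/0.9)^{n-1}\leq D^{1-\nu}$, and in particular $\rho_*=\theta D^{1-\nu}$. For thin $N$ we have $n=O(\log D)$. In both cases
\[ \rho_*\leq(1+D^{-\alpha})\rho_N<1. \]

\begin{lemma}\label{lem:weight}
If $F$ has no closed run, or if $M\geq\eta^{-1}\log D$, then
\[ \bar w(F)\leq D^{o/2-0.85(h+m)}\,\zeta(F)\,\rho_*^\tau. \]
For wide $N$, the right-hand side may be multiplied by $0.9^{s-\tau}$.
\end{lemma}

\begin{proof}
We first check that a proper non-empty set $U\subset\Sigma$ has edge boundary $|\partial U|\geq2(\nu-1)$. Each axis along which $U$ is not invariant contributes at least $2$. If $U$ is invariant along some axis, then $\nu\geq3$ and $N\geq2$, and induction gives $|\partial U|\geq2N(\nu-2)\geq2(\nu-1)$. Hence every non-empty $U$ satisfies
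\begin{equation}\label{eq:iso}
x^{|U|}D^{-|\partial U|/2}\leq\max(xD^{1-\nu},x^n)\qquad(0<x\leq1).
\end{equation}

Let $U_1,\dots,U_\tau$ be the cross-sections of $F$, and let $h_0$ be its number of closed runs. Counting horizontal and transverse caps gives
\begin{equation}\label{eq:caps}
c=2(h-h_0)-o+2m+\sum_i|\partial U_i|.
\end{equation}
The hypothesis gives $D^{h_0}\leq e^{\eta s}$, because a closed run has $M$ vertices. Therefore
\[ \bar w(F)\leq KD^{o/2-0.9(h+m)}\zeta(F)\prod_i\theta^{|U_i|}D^{-|\partial U_i|/2}. \]
Now use $K\leq D^{0.05h}$ and \eqref{eq:iso} with $x=\theta$. For wide $N$, use $x=\theta/0.9$ instead.
\end{proof}

\subsection{Upper bounding the second eigenvalue}

\begin{proof}[Proof of Theorem \ref{th:T}(i)]
Let $f:=n\log\kappa+\sum\Phi(\cC)w^\cC$, where the sum is over the clusters of the cylinder whose leftmost column is $0$. By \eqref{eq:KP} and Lemma \ref{lem:weight}, $|f|\leq n|\log\kappa|+n\rho_*\leq3n\rho_N$.

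For $M\geq\eta^{-1}\log D$, expand \eqref{eq:polymer} by Theorem \ref{th:KP}. The torus clusters that miss a column correspond to the cylinder clusters that meet fewer than $M$ columns, modulo translation by $M$. This correspondence preserves weights. All other clusters, in either graph, satisfy $|w^\cC|\leq\zeta^\cC\rho_*^M$. Hence
\begin{equation}\label{eq:trace}
\Tr T_N^M=\exp\big(Mf+O(nM\rho_*^M)\big).
\end{equation}

Put $\mu_i:=e^{-f}\lambda_i(T_N)$. By \eqref{eq:trace}, the function $\sum_i(1-z\mu_i)^{-1}-(1-z)^{-1}$ is analytic for $|z|<1/\rho_*$. The poles in the sum over $i$ cannot cancel each other. So exactly one $\mu_i$ equals $1$, and all the others have modulus at most $\rho_*$. Finally, $T_N$ represents a completely positive map, so its spectral radius is an eigenvalue. Thus $\lambda_1=e^f>0$.
\end{proof}

\subsection{Lower bounding the second eigenvalue}
From now on $M$ is the least odd integer above $\log^4D$. Note that $\rho_*^M\leq2\rho_N^M$. Let $\Gamma_1$ be a horizontal cycle of length $M$ with all transverse legs capped. For thin $N$, let $\Gamma_2$ be the whole torus $\Z_M\times\Sigma$.

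\begin{lemma}\label{lem:CLT}
Let $D\to\infty$, with $d\geq2$ and thin $N$ depending arbitrarily on $D$. Then
\[ \Big(\frac{w(\Gamma_1)}{\sqrt M\rho^M},\ \frac{w(\Gamma_2)}{\sqrt{nM}\,d^{-nM/2}}\Big) \]
converges in distribution to a pair of independent standard real Gaussians.
\end{lemma}

\begin{proof}
Both weights are real, since conjugation only exchanges the two layers. Both diagrams have $s=O(\log^5D)$ vertices. On $\mathcal G$, expanding $Q=\Id-P$ as before gives
\[ |\kappa^sw(\Gamma_i)-w^\circ(\Gamma_i)|\leq K\big((1+K/D)^{\nu s}-1\big)d^{-s/2}D^{-c/2}=o\big(d^{-s/2}D^{-c/2}\big), \]
and $\kappa^s\to1$. The scale $d^{-s/2}D^{-c/2}$ is $\rho^M$ for $\Gamma_1$ and $d^{-nM/2}$ for $\Gamma_2$. So we may replace $w$ by $w^\circ$.

Apply \eqref{eq:wick} to $q_1$ copies of $\Gamma_1$ and $q_2$ copies of $\Gamma_2$, with $q=q_1+q_2$ fixed. By Lemma \ref{lem:wick}, the terms of the sum with $g(\sigma)\geq1$ add up to at most $D^{-1/12}k^q(1+kD^{-1/12})^k=o(1)$.

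If $g(\sigma)=0$, then $\sigma$ is a direction-preserving automorphism of the union of the diagrams. There are at most $k^q$ of these. An automorphism that fixes one vertex fixes its whole component. So if $\sigma^2\neq\mathrm{id}$, at least $M$ vertices lie in cycles of length at least $3$, and $d^{\#\sigma-k/2}\leq2^{-M/6}$. These terms also add up to $o(1)$.

Each involutive automorphism without fixed point has $\#\sigma=k/2$ and $L(\sigma)=\nu k$, so it contributes $1$. It exchanges some pairs of isomorphic components, with $M$ or $nM$ choices per pair. On every other component it is a translation of order $2$, with at most $2^\nu$ choices. After division by $M^{q_1/2}(nM)^{q_2/2}$, only the perfect matchings survive. The mixed moments therefore converge to the Gaussian ones.
\end{proof}

\subsubsection{Wide cylinders}

\begin{proof}[Proof of Theorem \ref{th:T}(ii) for wide $N$]
We work on the event that $\mathcal G$ holds and $|w(\Gamma_1)|\geq2\rho^M$. This event does not depend on $N$. By Lemma \ref{lem:CLT}, its probability tends to $1$ uniformly in $d$.

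\emph{Step 1: a two-point function.} Let $\Omega:=\psi^{\otimes n}$. Let $\mathcal K=\bigoplus_{x\in\Sigma}\psi^\perp$ be spanned by the vectors obtained from $\Omega$ by replacing one factor with a vector orthogonal to $\psi$. For $j\geq0$, define $G_j$ on $\mathcal K$ by
\[ \langle a|G_j|a'\rangle:=\frac{\langle a|T_N^j|a'\rangle}{\langle\Omega|T_N^j|\Omega\rangle}-\frac{\langle a|T_N^j|\Omega\rangle\langle\Omega|T_N^j|a'\rangle}{\langle\Omega|T_N^j|\Omega\rangle^2}. \]
Thus $G_0=\Id$. Let $\mathcal T$ be the completely positive map represented by $T_N$. The norm of $\mathcal T^j$ equals $\|\mathcal T^j(\Id)\|$, so
\[ \langle\Omega|T_N^j|\Omega\rangle=D^{-n}\Tr\mathcal T^j(\Id)\geq D^{-n}\lambda_1^j. \]
By part (i), $T_N^j/\lambda_1^j$ converges to a rank-one operator at any exponential rate above $r_N$. The contribution of this limit to $G_j$ cancels. So $G(z):=\sum_jG_jz^j$ is analytic for $|z|<1/r_N$.

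\emph{Step 2: renewal.} Let $a,a'$ be located at $x,y\in\Sigma$. Then $\langle a|G_j|a'\rangle$ is the mixed derivative of $\log\langle\Omega+ua|T_N^j|\Omega+u'a'\rangle$ at $u=u'=0$. For small real $u,u'$ we can expand this logarithm on the strip of length $j$ by Theorem \ref{th:KP}. Hence the $(x,y)$ block of $G_j$ is $\sum_\cC\Phi(\cC)w^\cC$. The sum is over the clusters with exactly two open legs, one at $x$ on the left and one at $y$ on the right, and $w^\cC$ is now a matrix on $\psi^\perp$.

Call $i\in\{1,\dots,j-1\}$ a \emph{cut} of $\cC$ if $\cC$ has exactly one edge between columns $i$ and $i+1$, counted with multiplicity. This edge is a bridge of a polymer $F$ of multiplicity one. Opening it splits $F$ into two polymers, and splits $\cC$ into clusters $\cC',\cC''$ of the same type on strips of lengths $i$ and $j-i$. Gluing inverts this operation, and $w^\cC=w^{\cC'}w^{\cC''}$. The intersection graph of $\cC$ consists of those of $\cC'$ and $\cC''$ joined at one vertex. So $\Phi(\cC)=\Phi(\cC')\Phi(\cC'')$.

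Let $I_j$ be the contribution to $G_j$ of the clusters without a cut, and put $I(z):=\sum_{j\geq1}I_jz^j$. Splitting at the first cut gives
\begin{equation}\label{eq:renewal}
G_j=\sum_{i=1}^jI_iG_{j-i}\quad(j\geq1),\qquad\text{that is,}\qquad(\Id-I(z))G(z)=\Id.
\end{equation}

\emph{Step 3: a determinant.} A cluster without a cut and of length $j\geq2$ has at least two vertices in each column, counted with multiplicity. Its polymers therefore satisfy $\sum s\geq2j$ and $\sum\tau\geq j$. Lemma \ref{lem:weight} gives $\|w^\cC\|\leq D^2\zeta^\cC(0.9\rho_*)^j$. For $j=1$ it gives $\|w^\cC\|\leq D^2\zeta^\cC\rho_*$. By \eqref{eq:KP},
\[ \max_x\sum_y\|I_j(x,y)\|\leq2D^2(0.9\rho_*)^j. \]
So for $|z|\leq1.05/\rho$ the series $I(z)$ converges, and its spectral radius is at most $40D^2$.

Put $R:=\min(1/r_N,1.05/\rho)$. By \eqref{eq:renewal}, $\Id-I(z)$ is invertible for $|z|<R$. Hence
\[ \phi(z):=\log\det(\Id-I(z))=\sum_{j\geq1}\phi_jz^j \]
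is analytic in that disc, with $\operatorname{Re}\phi\leq3nD^2\log D$. Carath\'eodory's coefficient inequality gives
\begin{equation}\label{eq:cara}
|\phi_M|\leq6nD^2(\log D)R^{-M}.
\end{equation}

\emph{Step 4: computing $\phi_M$.} From $-z\phi'(z)=\Tr(zI'(z)G(z))$ we get
\[ -M\phi_M=\sum_{i=1}^Mi\Tr(I_iG_{M-i})=\sum_{x\in\Sigma}\sum_\cC i(\cC)\Phi(\cC)\Tr w^\cC. \]
Here $\cC$ has length $M$ and both open legs at $x$, and $i(\cC)$ is its first cut, or $M$ if there is none. For each $x$, the cluster consisting of one straight line contributes $w(\Gamma_1)$. Every other cluster has $\sum(h+m)\geq2$, so Lemma \ref{lem:weight} gives
\[ \bar w^\cC\leq D^{-0.7}\zeta^\cC\rho_*^{\sum\tau}. \]

There are two cases. If both open legs belong to one polymer, the trace closes it into a diagram on $\Z_M\times\Sigma$ with the same caps. Proposition \ref{prop:all} then gives $|\Tr w^\cC|\leq\bar w^\cC$, and $\sum\tau\geq M$. If the legs belong to different polymers, then $|\Tr w^\cC|\leq D\bar w^\cC$. In this case two polymers overlap, so $\sum\tau\geq M+1$, and the extra factor $\rho_*\leq1/D$ compensates.

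In both cases $|\Tr w^\cC|\leq D^{-0.7}\zeta^\cC\rho_*^M$. By \eqref{eq:KP},
\[ M|\phi_M|\geq n\big(2\rho^M-MD^{-0.7}\rho_*^M\big)\geq n\rho^M. \]
Comparing with \eqref{eq:cara}, the factor $n$ cancels and $(R\rho)^M\leq D^3$. Since $D^{3/M}<1.05$, we must have $R=1/r_N$. Hence $r_N\geq D^{-3/M}\rho\geq(1-1/\log D)\rho$.
\end{proof}

\subsubsection{Thin cylinders}

\begin{proof}[Proof of Theorem \ref{th:T}(ii) for thin $N$]
Now $n=O(\log D)$. We work on $\mathcal G$ and in the torus $\Z_M\times\Sigma$. Let $\mathcal F$ be the set of polymers that have a closed run. It contains $\Gamma_2$ and $n$ copies of $\Gamma_1$. We claim that its other members have total absolute weight $o(\rho_N^M)$.

A polymer $F\in\mathcal F$ is determined by the set $U\subset\Sigma$ of rows that carry a closed run, by its $h'$ other runs, and by its $m$ missing edges. Each such run or edge can be chosen in at most $\nu nM^2$ ways. By \eqref{eq:caps} and \eqref{eq:iso},
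\[ |w(F)|\leq2KD^{-h'-m}\prod_{i=1}^Md^{-|U_i|/2}D^{-|\partial U_i|/2}\leq2KD^{-h'-m}\rho_N^M. \]
Suppose first that $|U|=1$ or that $F$ meets every row. Given the other runs, there are then at most $n+1$ choices for $U$. Also $h'+m\geq1$ unless $F$ is $\Gamma_2$ or a copy of $\Gamma_1$. These polymers contribute $O(Kn^2M^2/D)\rho_N^M$. In the remaining case every cross-section is proper and has at least two elements, so the product is at most $2^{-M/2}\rho^M$. These polymers contribute $O(K2^{n-M/2})\rho^M$. This proves the claim. It also gives
\[ S:=\sum_{F\in\mathcal F}|w(F)|=O(Kn\rho_N^M). \]

By Lemma \ref{lem:weight}, the polymers outside $\mathcal F$, and all polymers of the cylinder, satisfy $|w|\leq D^{-0.85}\zeta\rho_*^\tau$. Let $\Xi'$ be the partition function of the polymers outside $\mathcal F$. The comparison that gave \eqref{eq:trace} now gives
\[ \kappa^{nM}\Xi'=\lambda_1^M\big(1+O(nMD^{-0.85}\rho_N^M)\big). \]
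By \eqref{eq:KP}, forbidding any set of vertices multiplies $\Xi'$ by $1+O(nMD^{-0.85})$. Sort the terms of \eqref{eq:polymer} by the members of $\mathcal F$ that they contain. Those with two or more have relative weight $O(S^2)=o(\rho_N^M)$. We obtain
\[ \frac{\Tr T_N^M}{\lambda_1^M}-1=n\,w(\Gamma_1)+w(\Gamma_2)+o(\rho_N^M). \]

The main term is a linear combination of the two variables in Lemma \ref{lem:CLT}, with one coefficient at least $\sqrt M\rho_N^M$. After division by the Euclidean norm of its coefficients, it converges to a standard Gaussian. So its modulus exceeds $2\rho_N^M$ with probability tending to $1$. This is uniform in $d$ and $N$, because the lemma allows arbitrary sequences. The left-hand side has modulus at most $D^{2n}r_N^M$. Hence $r_N\geq D^{-2n/M}\rho_N\geq(1-1/\log D)\rho_N$.
\end{proof}

\section{Consequence: Typical decay of correlations of local observables}

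Let $\langle\cdot\rangle$ be the expectation in the normalized state $\chi^N$, which is almost surely defined for all $N$. Distances are taken in the $\ell^\infty$ metric of $\Z_N^\nu$.

\begin{theorem}
Let $\nu\geq2$, $d\geq2$ and $D\geq D_0$. With probability at least $1-e^{-D^\alpha}$, for all $N$ and all operators $O,O'$ on disjoint sets $X,X'\subset\Z_N^\nu$,
\[ |\langle OO'\rangle-\langle O\rangle\langle O'\rangle|\leq C'\|O\|\|O'\|\Big(\frac{1+D^{-\alpha}}{D^{\nu-1}\sqrt d}\Big)^{\operatorname{dist}(X,X')}, \]
where $C'$ depends only on $\nu,d,D,|X|,|X'|$.
\end{theorem}

\begin{proof}
We work on $\mathcal G$. By enlarging $C'$, we may assume that $N\geq\eta^{-1}\log D$, so that $N$ is wide. By expanding in a product basis, we may also assume that $O$ and $O'$ are products of one-site operators $O_v$ of norm at most $1$. Consider
\[ Z(z,z'):=\Big\langle\prod_{v\in X}(\Id+z_vO_v)\prod_{v\in X'}(\Id+z'_vO_v)\Big\rangle. \]
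We have $\|A\|_2^2=\kappa D^\nu\leq2D^\nu$. So, on a polydisc whose radius depends only on $\nu,d,D$, these insertions change $\Theta$ at each site by a tensor of norm at most $\delta:=d^{-1/2}D^{-2\nu-1}$. Repeat the polymer expansion, normalizing each site by its own fully capped value $\kappa_v=\kappa+O(\delta)$.

Expand the weight of a polymer over the vertices at which the perturbation is used. Remove those vertices, and apply Proposition \ref{prop:all} to the remaining components. Each removed vertex multiplies the bound by at most $2\delta\sqrt d\,(K\sqrt D)^{2\nu}\leq1/D$. The total loss is $(1+O(1/D))^s\leq e^{\eta s}$. So the new weights are still bounded by $\bar w$, and Theorem \ref{th:KP} gives
\[ Z(z,z')=Z(z,0)Z(0,z')\,e^{\Psi}, \]
where $\Psi$ only involves clusters that meet both $X$ and $X'$.

Such a cluster meets at least $\operatorname{dist}(X,X')$ columns for some choice of the horizontal axis. Hence $|\Psi|\leq4\nu|X|\rho_*^{\operatorname{dist}(X,X')}$, by \eqref{eq:KP} and Lemma \ref{lem:weight}. The connected correlation is the coefficient of $\prod z_v\prod z'_v$ in $Z(z,z')-Z(z,0)Z(0,z')$. Cauchy's estimate on the polydisc concludes the proof.
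\end{proof}

\section{Final comments}

Theorem \ref{th:H} leaves open the window $b<d<Cb$, and with it the exact constant at which the gap opens. In Theorem \ref{th:T}, the value of $D_0$ given by the proof is very large, and we obtain no rate for $\epsilon(D)$. The behaviour of the translation-invariant model at small $d$ and $D$ is not addressed. Finally, the lower bound concerns the spectrum of $T_N$. We have not shown that the rate $\rho$ is attained by a prescribed one-site observable.

\begin{thebibliography}{99}
\bibitem{AS} G.~Aubrun, S.~Szarek, \emph{Alice and Bob meet Banach}, AMS, 2017.
\bibitem{BSCT} D.~Baruah, G.~Styliaris, J.~I.~Cirac, R.~Trivedi, Dissipative preparation of injective tensor network states, arXiv:2605.25089.
\bibitem{BCG} C.~Bordenave, D.~Chafa\"i, D.~Garc\'ia-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, \emph{Probab. Theory Related Fields} 182 (2022).
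\bibitem{CIV} M.~Campanino, D.~Ioffe, Y.~Velenik, Ornstein--Zernike theory for the finite range Ising models above $T_c$, arXiv:math/0111274.
\bibitem{Che} S.~Cheng, Bath-induced locality in random projected entangled pair states: classical simulability, sampling, and the sign problem, arXiv:2612.16862.
\bibitem{EPMGC} G.~Evenbly, N.~Pancotti, A.~Milsted, J.~Gray, G.~K.-L.~Chan, Loop series expansions for tensor networks, arXiv:2409.03108.
\bibitem{FNW} M.~Fannes, B.~Nachtergaele, R.~F.~Werner, Finitely correlated states on quantum spin chains, \emph{Comm. Math. Phys.} 144 (1992).
\bibitem{FV} S.~Friedli, Y.~Velenik, \emph{Statistical mechanics of lattice systems}, Cambridge University Press, 2017.
\bibitem{GG} S.~Gonz\'alez-Garc\'ia, S.~Sang, T.~H.~Hsieh, S.~Boixo, G.~Vidal, A.~C.~Potter, R.~Vasseur, Random insights into the complexity of two-dimensional tensor network calculations, arXiv:2307.11053.
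\bibitem{Has} M.~B.~Hastings, The asymptotics of quantum max-flow min-cut, \emph{Comm. Math. Phys.} 351 (2017).
\bibitem{HM} D.~S.~Hochbaum, W.~Maass, Approximation schemes for covering and packing problems in image processing and VLSI, \emph{J. ACM} 32 (1985).
\bibitem{KS} I.~Klep, \v S.~\v Spenko, Sweeping words and the length of a generic vector subspace of $M_n(F)$, \emph{J. Combin. Theory Ser. A} 143 (2016).
\bibitem{KP} R.~Koteck\'y, D.~Preiss, Cluster expansion for abstract polymer models, \emph{Comm. Math. Phys.} 103 (1986).
\bibitem{LPG} C.~Lancien, D.~P\'erez-Garc\'ia, Correlation length in random MPS and PEPS, arXiv:1906.11682.
\bibitem{MSTA} S.~Midha, G.~M.~Sommers, J.~Tindall, D.~A.~Abanin, Belief propagation and tensor network expansions for many-body quantum systems: rigorous results and fundamental limits, arXiv:2604.03228.
\bibitem{MZ} S.~Midha, Y.~F.~Zhang, Beyond belief propagation: cluster-corrected tensor network contraction with exponential convergence, arXiv:2510.02290.
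\bibitem{MZMAG} S.~Midha, Y.~F.~Zhang, D.~Malz, D.~A.~Abanin, S.~Gopalakrishnan, Algorithmic locality of quantum tensor network belief propagation, arXiv:2604.21919.
\bibitem{SMP} N.~Schuch, A.~Moln\'ar, D.~P\'erez-Garc\'ia, Simple Hamiltonians for matrix product state models, arXiv:2503.10767.
\bibitem{SPC} N.~Schuch, D.~P\'erez-Garc\'ia, J.~I.~Cirac, Classifying quantum phases using matrix product states and projected entangled pair states, \emph{Phys. Rev. B} 84 (2011).
\end{thebibliography}

\end{document}
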